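# The Quasi-Newton Method for Set Optimization Can Need Exponentially Many Iterations in the Number of Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how the worst-case iteration count of the BFGS method of Ghosh, Anshika, Yao and Zhao grows with the number $p$ of functions defining a set-valued objective. We take the ordering cone $\mathbb R^m_+$, identity initial matrices, initial gradients of norm at most one, and component Hessians between $(1-\eta)I$ and $(1+\eta)I$, where $0<\eta<1$. Put $\kappa=(1+\eta)/(1-\eta)$ and $\gamma=(\kappa+1)^2/(4\kappa)$. We first show that $O(mp\,\gamma^p\varepsilon^{-2})$ iterations give an $\varepsilon$-stationary point of the vector problem selected by the method. We then show that the base $\gamma$ is sharp whenever the Armijo parameters satisfy $\beta\le 1/2$ and $\nu(1-\beta)<1/2$. For every $1<\Gamma<\gamma$ and all large $p$, there are smooth instances with a unique stationary point that need at least $\Gamma^p$ iterations, in a dimension and at an accuracy that do not depend on $p$. Steepest descent has a bound independent of $p$ on the same class. The exponential growth comes from updating the matrices of unselected functions, and omitting those updates gives a polynomial bound.

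**Keywords.** Set optimization; quasi-Newton method; BFGS update; iteration complexity; lower bound; Kantorovich constant

## 1. Introduction

Consider the set optimization problem
$$
\preceq^l\text{-}\min_{x\in\mathbb R^n}\ F(x)=\{f^1(x),\dots,f^p(x)\},\tag{SOP}
$$
where $f^1,\dots,f^p:\mathbb R^n\to\mathbb R^m$ are smooth and sets are compared by the lower set less relation. Such problems arise from vector optimization under uncertainty, with one function for each scenario [1]. The number $p$ can therefore be large even when $n$ and $m$ are small.

Bouza, Quintana and Tammer [1] introduced a steepest descent method for (SOP). Ghosh, Anshika, Yao and Zhao [6] added curvature information by keeping BFGS matrices for all $p$ functions. They state global and superlinear convergence theorems and report favourable comparisons with steepest descent for $p$ up to $100$. Related methods appear in [7, 8]. The theorems of [6] are asymptotic and give no iteration count. The earlier work relevant to such a count falls into three groups.

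The first group treats one scalar function. Byrd and Nocedal [2] measured the self-correction of the BFGS update by a trace–determinant potential. With this tool, Jin, Jiang and Mokhtari [9] showed that BFGS with Armijo–Wolfe steps and a suitable initial matrix matches the $O(\kappa\log(1/\varepsilon))$ bound of gradient descent on strongly convex functions. Ding et al. [4] give upper and lower bounds without strong convexity.

The second group treats vector optimization, which is the case $p=1$. Povalej [12] uses one matrix for each component. Prudente and Souza [13, 14] apply the Byrd–Nocedal argument to all these matrices at once to prove global convergence.

The third group prescribes a BFGS trajectory and then constructs a function that produces it. Dai [3] and Mascarenhas [11] obtained nonconvex counterexamples in this way. Liu, Li and Wen [10] and Xu and Hu [15] use smooth perturbations of a quadratic to limit the local convergence order on strongly convex functions. These examples involve one function and one matrix.

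In (SOP), a function can be dominated for many iterations. During that time it has no influence on the steps, but its matrices are still updated. We show that this has an exponential cost, and we find its exact base. Let $N$ be the worst-case number of iterations needed to reach $\varepsilon$-stationarity of the selected vector problem. We use the cone $\mathbb R^m_+$, identity initial matrices and the normalized strongly convex class of Assumption 2.2, whose condition number is $\kappa>1$. With
$$
\gamma=\frac{(\kappa+1)^2}{4\kappa},
$$
we prove
$$
\Gamma^p\ln\frac1{4\varepsilon}\ \le\ N\ \le\ C\,mp\,\gamma^p\varepsilon^{-2}.
$$
The upper bound holds in every dimension, with $C$ depending only on $\kappa$ and the Armijo parameters $\beta,\nu$. The lower bound holds for each $1<\Gamma<\gamma$ once $n\ge n_0$, $p\ge p_0$ and $\varepsilon<\varepsilon_0$, where $n_0$ and $\varepsilon_0$ do not depend on $p$. It requires $\beta\le1/2$ and $\nu(1-\beta)<1/2$, which includes the values $\beta=0.5$, $\nu=0.6$ used in [6].

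Thus the convergence statements of [6] cannot be upgraded to a bound polynomial in $p$ on this class, however close $\kappa$ is to one. The upper bound follows the potential argument of [2, 9, 13]. The lower bound uses the prescribe-and-interpolate strategy of the third group. Its main ingredient is a way to make many matrices degenerate simultaneously, at nearly the largest possible rate, while they take turns producing the steps. We know of no earlier lower bound in terms of $p$ for this method.

Section 2 states the method and our assumptions. Section 3 collects two facts about the BFGS update. Section 4 proves the upper bounds, including a polynomial bound for a modified update. Section 5 constructs the slow instances, Section 6 derives the sharp base, and Section 7 concludes.

## 2. Preliminaries and Definitions

Our notation is as follows.

- $[k]=\{1,\dots,k\}$ and $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^m$.
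- $\|\cdot\|$ is the Euclidean norm or the spectral norm.
- The ordering cone is $K=\mathbb R^m_+$, and $A\preceq^l B$ means $B\subseteq A+K$. The Gerstewitz function associated with $\mathbf 1$ is the largest coordinate.
- $\operatorname{Min}F(x)$ and $\operatorname{WMin}F(x)$ are the sets of minimal and weakly minimal elements of $F(x)$.
- For $\alpha=(i,l)\in[p]\times[m]$, $f^\alpha=f^{i,l}$ is the $l$-th component of $f^i$.

**Definition 2.1** (Partition set, stationary and regular points [1]). If $\operatorname{Min}F(x)=\{r_1,\dots,r_w\}$, the partition set is $P_x=\prod_{j=1}^w\{i:f^i(x)=r_j\}$. For $a\in P_x$, put $S(a)=\{a_1,\dots,a_w\}\times[m]$. The point $x$ is *stationary* if
$$
0\in\operatorname{conv}\{\nabla f^\alpha(x):\alpha\in S(a)\}\quad\text{for every }a\in P_x .
$$
It is *regular* if $\operatorname{Min}F(x)=\operatorname{WMin}F(x)$ and the number of minimal elements is constant near $x$.

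**Assumption 2.2.** A number $\eta\in(0,1)$ is fixed. Each $f^\alpha$ is twice continuously differentiable, and
$$
\|\nabla^2f^\alpha(x)-I\|\le\eta\ \text{ for all }x,\qquad \|\nabla f^\alpha(x_0)\|\le1 .
$$

We write $\kappa=(1+\eta)/(1-\eta)$, so that $\gamma=1/(1-\eta^2)$. Any family whose Hessian eigenvalues lie in a common interval $[\mu,\kappa\mu]$, $\mu>0$, takes this form after values and variables are rescaled.

The method of [6] is the following. We read its matrix for $f^i$ as one matrix per component, as in [12]. In our lower-bound instances all components of $f^i$ coincide.

> **Algorithm 1** (Quasi-Newton method [6]). Choose $x_0$ and $\beta,\nu\in(0,1)$, and set all $B_0^\alpha=I$. For $k=0,1,\dots$:
>
> *Step 1.* Find $(a^k,u_k)\in P_{x_k}\times\mathbb R^n$ minimizing
> $$\max_{\alpha\in S(a)}\{\nabla f^\alpha(x_k)^\top u+\tfrac12u^\top B_k^\alpha u\}.$$
> Let $\Phi_k$ be the minimum and $S_k=S(a^k)$. Stop if $u_k=0$.
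>
> *Step 2.* Let $t_k$ be the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that
> $$f^\alpha(x_k+tu_k)\le f^\alpha(x_k)+\beta t\nabla f^\alpha(x_k)^\top u_k\quad\text{for all }\alpha\in S_k.$$
> Set $s_k=t_ku_k$ and $x_{k+1}=x_k+s_k$.
>
> *Step 3.* For every $\alpha\in[p]\times[m]$, update $B_k^\alpha$ by
> $$B_+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y},\qquad s=s_k,\quad y=\nabla f^\alpha(x_{k+1})-\nabla f^\alpha(x_k).$$

**Definition 2.3** (Iteration complexity). Put
$$
\chi_k=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla f^\alpha(x_k):\alpha\in S_k\}\big).
$$
Let $N(n,m,p,\varepsilon)$ be the supremum of the first index $k$ with $\chi_k\le\varepsilon$, over all runs satisfying Assumption 2.2.

The number $\chi_k$ measures stationarity for the vector problem selected in Step 1. When $P_{x_k}$ is a singleton, as it is in our lower bound, $\chi_k$ is the length of the steepest descent direction of [1]. It then vanishes exactly when $x_k$ is stationary for (SOP). Our lower bound also covers the stopping test $\|u_k\|<\varepsilon$ of [6].

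## 3. Properties of the BFGS Update

The first lemma restates the classical inverse update in a form suited to constructing examples.

**Lemma 3.1.** *Let $H=B^{-1}$ be positive definite and $s^\top y>0$. Then $H_+=B_+^{-1}$ is the only symmetric matrix such that*
$$
H_+y=s,\qquad w^\top H_+w=w^\top Hw\ \text{ for all }w\perp s.\tag{1}
$$
*In particular:*

1. *Multiplying $(s,y)$ by a nonzero scalar does not change $H_+$.*
2. *If $H'=H+sc^\top+cs^\top$ is positive definite and $y=(H')^{-1}s$, then $H_+=H'$.*
3. *Suppose $s$ is parallel to the $j$-th vector of an orthonormal basis. If $y=s$, the update replaces row and column $j$ of $H$ by those of $I$.*
4. *For such $s$ and $H=I+vv^\top$, the coordinate $v_j$ can be reset to any value, keeping this form of $H$. In terms of the new $v$, this is achieved by $y=s+\delta$, where*
$$
\delta=-\frac{v^\top s}{1+\|v\|^2}\,v,\qquad \frac{\|\delta\|}{\|s\|}\le\min\Big\{|v_j|,\frac{|v_j|}{\|v\|}\Big\}.\tag{2}
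$$

**Proof.** The inverse formula
$$
H_+=\Big(I-\frac{sy^\top}{s^\top y}\Big)H\Big(I-\frac{ys^\top}{s^\top y}\Big)+\frac{ss^\top}{s^\top y}
$$
gives (1). Since $\mathbb R^n=s^\perp\oplus\mathbb Ry$, these conditions determine a symmetric matrix. Items 1–3 follow. Item 4 follows from item 2 and the Sherman–Morrison formula. ∎

The second lemma is the estimate of Byrd and Nocedal [2], with the constant that will turn out to be sharp. For a matrix $B$ and a step $s$, define
$$
q=\frac{s^\top Bs}{\|s\|^2},\qquad z=\frac{\|Bs\|^2}{s^\top Bs},\qquad E=z-1-\ln q .
$$
Since $q\le z$ and $\ln z\le\min\{z-1,z/2\}$, we have
$$
E\ge0,\qquad z\le2+2E,\qquad q\ge\exp(-1-E).\tag{3}
$$

**Lemma 3.2.** *Apply $N$ updates to $B_0=I$, using pairs with $\|y-s\|\le\eta\|s\|$. The sum of the $N$ values of $E$ is at most $N\ln\gamma$.*

**Proof.** Let $\Psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$ and $w=\|s\|^2/(\gamma s^\top y)$. Squaring the hypothesis gives $\|y\|^2/s^\top y\le2-w$. Also $\det B_+/\det B=1/(\gamma wq)$. Hence
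$$
\Psi(B_+)-\Psi(B)\le-z+2-w+\ln(\gamma wq)\le\ln\gamma-E .
$$
Sum these inequalities and use $\Psi(I)=0$. ∎

## 4. Upper Bounds for (SOP)

Throughout this section Assumption 2.2 holds, so Lemma 3.2 applies to each matrix. Write $q_k^\alpha,z_k^\alpha,E_k^\alpha$ for the quantities associated with $B_k^\alpha$ and $s_k$. Put
$$
c_0=\beta\nu(1-\beta),\qquad \varsigma_k=\min_if^{i,1}(x_k),\qquad\Delta_k=\varsigma_k-\varsigma_{k+1}.
$$

**Lemma 4.1.** *For any positive definite matrices, Steps 1 and 2 give*
$$
|\Phi_k|\ge\frac{\chi_k^2}{2\max_{\alpha\in S_k}z_k^\alpha},\tag{4}
$$
$$
\Delta_k\ge\frac{c_0}2|\Phi_k|\min\Big\{1,\min_iq_k^{i,1}\Big\},\qquad
\Delta_k\ge c_0|\Phi_k|\min\Big\{1,\frac{|\Phi_k|}{\|u_k\|^2}\Big\}.\tag{5}
$$
*Moreover, $\sum_k\Delta_k\le(\kappa+1)/4$.*

**Proof.** The optimality conditions in Step 1 give convex weights $\lambda_\alpha$ on $S_k$ with
$$
\sum\lambda_\alpha\big(\nabla f^\alpha(x_k)+B_k^\alpha u_k\big)=0,\qquad 2|\Phi_k|=\sum\lambda_\alpha u_k^\top B_k^\alpha u_k .
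$$
Thus $\chi_k^2\le\sum\lambda_\alpha\|B_k^\alpha u_k\|^2$, which gives (4).

For each $\alpha\in S_k$, Step 1 also gives
$$
-\nabla f^\alpha(x_k)^\top u_k\ge|\Phi_k|+\tfrac12q_k^\alpha\|u_k\|^2.\tag{6}
$$
Some minimal element of $F(x_k)$ has first coordinate $\varsigma_k$. For the selected index $i$ representing it, Step 2 yields
$$
\Delta_k\ge\beta t_k\big(|\Phi_k|+\tfrac12q_k^{i,1}\|u_k\|^2\big).
$$
If $t_k=1$, both bounds in (5) follow. Otherwise some component rejects $t_k/\nu$. Its Hessian has norm below $2$, so (6) gives $t_k\|u_k\|^2\ge\nu(1-\beta)|\Phi_k|$, and (5) follows again.

Finally, strong convexity gives $\inf f^{i,1}\ge\varsigma_0-\frac1{2(1-\eta)}=\varsigma_0-\frac{\kappa+1}4$ for every $i$. ∎

**Theorem 4.2** (Upper bound). *For all $\beta,\nu\in(0,1)$, all $n,m,p$ and all $\varepsilon>0$,*
$$
N(n,m,p,\varepsilon)\le\frac{6(\kappa+1)(1+mp\ln\gamma)}{\beta\nu(1-\beta)}\,\gamma^p\,\varepsilon^{-2}.
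$$

**Proof.** Suppose $\chi_k>\varepsilon$ for $0\le k<N$. By (3)–(5),
$$
\Delta_k\ge\frac{c_0\varepsilon^2}8\cdot\frac{\exp(-1-\sum_iE_k^{i,1})}{1+\sum_\alpha E_k^\alpha}.
$$
By Lemma 3.2, the two sums have averages over $k$ at most $p\ln\gamma$ and $mp\ln\gamma$. Apply the arithmetic–geometric mean inequality to the numbers $\Delta_k$ and to the denominators. This gives
$$
\frac{\kappa+1}{4N}\ge\Big(\prod_{k<N}\Delta_k\Big)^{1/N}\ge\frac{c_0\varepsilon^2}{24}\cdot\frac{\gamma^{-p}}{1+mp\ln\gamma},
$$
which is the claim. ∎

**Remark 1.** Keeping all matrices equal to $I$ gives the steepest descent method of [1]. Then $q=z=1$, and Lemma 4.1 bounds the iteration count by $(\kappa+1)/(c_0\varepsilon^2)$, independently of $p$. This is the analogue of the bound in [5] for vector optimization.

The next result identifies the source of the factor $\gamma^p$.

**Proposition 4.3** (Updating selected matrices only). *Suppose Step 3 is applied only to $\alpha\in S_k$. Then, for $0<\varepsilon\le1$, an iterate with $\chi_k\le\varepsilon$ is reached within $C(mp)^3\varepsilon^{-4}$ iterations, where $C$ depends only on $\eta,\beta,\nu$.*

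**Proof.** Since $\varsigma_k\le\varsigma_0$, some $i$ satisfies $f^{i,1}(x_k)\le f^{i,1}(x_0)$. Hence $\|x_k-x_0\|\le2/(1-\eta)$, and all gradients at $x_k$ have norm at most $1+2\kappa$. By (6),
$$
q_k^\alpha\|u_k\|\le2(1+2\kappa)\quad\text{for }\alpha\in S_k.\tag{7}
$$
Suppose $\chi_k>\varepsilon$ for $k<N$, and put $U_k=\sum_{\alpha\in S_k}(E_k^\alpha-\ln\gamma)$. Lemma 3.2 gives $\sum_{k<N}U_k\le0$, while $U_k\ge-mp\ln\gamma$. Therefore at least $N/(1+mp\ln\gamma)$ indices satisfy $U_k\le1$.

At such an index, every selected $E_k^\alpha$ is at most $1+mp\ln\gamma$, and one is at most $1+\ln\gamma$. By (3), (4) and (7),
$$
|\Phi_k|\ge\frac{\varepsilon^2}{8+4mp\ln\gamma},\qquad\|u_k\|\le16\gamma(1+2\kappa).
$$
The second bound in (5) now gives $\Delta_k\ge c\,\varepsilon^4/(mp)^2$ with $c=c(\eta,\beta,\nu)>0$. Summing over these indices proves the claim. ∎

## 5. Lower Bound for (SOP)

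In the instances constructed below, the functions take turns being minimal, each for one iteration in about every $p$. While a function waits, one eigenvalue of its inverse matrix grows geometrically. When its turn comes, its direction is almost orthogonal to its gradient, and the step makes exponentially little progress. The construction has three parts.

1. We prescribe a path that spirals slowly towards the origin.
2. We find gradient differences that make a matrix produce a chosen step of this path.
3. We realize these data by smooth functions and check that Algorithm 1 follows the path.

Throughout this section, assume
$$
0<\beta\le\tfrac12,\qquad\nu(1-\beta)<\tfrac12.\tag{8}
$$
Fix an integer $d\ge2$ and numbers $r,\Gamma>1$ such that
$$
\theta:=\Big(\sum_{j=0}^{d-1}r^{-j}\Big)^{-1/2}<\eta,\qquad\Gamma<r^{d/(d+1)}.\tag{9}
$$
Put $\ell=d+1$ and choose $\Lambda>1$ with $\Gamma^\ell<\Lambda^2<r^d$. We work in $\mathbb R^{d+2}$.

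Let $b_0$ be a sufficiently large integer, and let $P\ge b_0$ be an integer. Constants in $O(\cdot)$ depend only on $\eta,\beta,\nu,d,r,\Lambda$. The symbol $o(\cdot)$ refers to $b_0\to\infty$, **uniformly in $P$** and in all other indices.

### 5.1. The Path

For $b\ge0$, define
$$
\zeta=\frac1{b_0},\qquad L_b=\min\{\max\{b,b_0\},P\},\qquad R_b=L_b^2,\qquad\omega_b=\max\Big\{\frac1{b+b_0^3},\Lambda^{-P}\Big\}.
$$
For large $b_0$, these definitions give
$$
\Lambda^{-L_b}\le\omega_b\le\zeta^3,\qquad 0\le\frac1{\omega_{b+1}}-\frac1{\omega_b}\le1,\qquad\sum_{c=b+1}^{b+2P}\frac1{R_c}\le4\zeta.\tag{10}
$$
For the last bound, split the sum into $c\le b_0$, $b_0<c<P$ and the remaining indices.

In a fixed plane through the origin, obtain $X_{b+1}$ by rotating $X_b$ counterclockwise through the angle $\omega_b$ and multiplying by $\cos\omega_b$. Normalize so that $\|X_{b_0}\|=1/2$. The chord $X_{b+1}-X_b$ is orthogonal to $X_{b+1}$, and its length $D_b=\|X_b\|\sin\omega_b$ decreases with $b$. Put
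$$
e_0^b=X_{b+1}/\|X_{b+1}\|,\qquad w_b=(X_{b+1}-X_b)/D_b.
$$
Then
$$
e_0^{b+1}=\cos\omega_{b+1}\,e_0^b+\sin\omega_{b+1}\,w_b.\tag{11}
$$

We split each chord into $\ell$ orthogonal steps of rapidly increasing length. Let $\sigma^b\in\mathbb R^\ell$ be the unit vector in the direction $(R_b,R_b^2,\dots,R_b^\ell)$, so that $\sigma^b=(0,\dots,0,1)+O(1/R_b)$. Fix an orthonormal basis $\hat e_1,\dots,\hat e_d$ of the orthogonal complement of the plane. A rotation by $O(1/R_b)$ turns $\hat e_1,\dots,\hat e_d,w_b$ into an orthonormal basis $e_1^b,\dots,e_\ell^b$ of $(e_0^b)^\perp$ with $w_b=\sum_j\sigma_j^be_j^b$. Consequently
$$
\|e_j^{b+1}-e_j^b\|=o(1),\qquad0\le j\le\ell.\tag{12}
$$

*Block $b$* consists of the steps and points
$$
s_{b,j}=D_b\sigma_j^be_j^b,\qquad x_{b,j}=X_b+\sum_{i<j}s_{b,i}=X_{b+1}-\sum_{i\ge j}s_{b,i},\qquad j\in[\ell].
$$
Its first $d$ steps have total length $O(D_b/R_b)$, and its last step ends at $X_{b+1}$. By orthogonality,
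$$
x_{b,j}^\top s_{b,j}=-\|s_{b,j}\|^2,\qquad x_{b,j}^\top s_{b,i}=0\quad(i<j).\tag{13}
$$

**Lemma 5.1.** *The balls with centres $X_b$ and radii $D_b/30$ are pairwise disjoint.*

**Proof.** Let $b'>b$. If $b'-b\le1/\omega_b$, the angle between $X_b$ and $X_{b'}$ lies in $[\omega_b,1]$, so their distance is at least $D_b$.

Otherwise, (10) shows that the first $\lceil1/\omega_b\rceil$ intervening angles are at least $\omega_b/2$. Since $\cos\omega\le\exp(-\omega^2/2)$,
$$
\|X_b\|-\|X_{b'}\|\ge\big(1-\exp(-\omega_b/8)\big)\|X_b\|\ge D_b/10 .
$$
In both cases the distance exceeds $(D_b+D_{b'})/30$. ∎

### 5.2. One Cycle of One Matrix

Let $\mathcal M=[\sqrt\nu\,\zeta,2\zeta]$. We say that an inverse matrix is *at rest after block $b$* if it equals $I+\mu^2e_0^b(e_0^b)^\top$ with $\mu\in\mathcal M$.

**Lemma 5.2.** *Let $a\ge0$, $L_b\le b-a\le2P$ and $J\in[\ell]$. Start with $H$ at rest after block $a$, and update it along blocks $a+1,\dots,b$ with $y_{c,j}=s_{c,j}+\delta_{c,j}$. Let $\pi_{c,j}$ be the sum of the vectors $\delta$ preceding step $(c,j)$. The vectors $\delta_{c,j}$ can be chosen so that:*

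1. *$\|\delta_{c,j}\|\le(\theta+o(1))\|s_{c,j}\|$ and $\|\pi_{c,1}\|=o(D_c)$ for all $c,j$.*
2. *$\pi_{a+1,j}=\pi_{b,j}=\delta_{b,j}=0$ for all $j\in[\ell]$.*
3. *Just before step $(b,J)$, the matrix $H-I$ is positive semidefinite and $s_{b,J}=-tHx_{b,J}$ for some $t\in\{\nu,\nu^2,\dots\}$.*
4. *$H$ is at rest after block $b$.*
5. *After each block $c$ with $a+3\le c<b$, we have $\|H^{-1}e_0^c-e_0^c\|=o(1)$.*

**Proof.** During block $c$, coordinates refer to the basis $e_0^c,\dots,e_\ell^c$. Note that $b-a\ge b_0$ is large. Let $\mu_a\in\mathcal M$ be the parameter of the initial matrix.

*Step 1: block $b$.* Put $x=x_{b,J}/\|X_{b+1}\|$ and $s=s_{b,J}/\|X_{b+1}\|=he_J^b$. Then $\|x\|^2\le2$ and $\frac12\omega_bR_b^{-d}\le h\le2\omega_b$. Choose a power $t$ of $\nu$ in $(\nu\zeta^2h^2,\zeta^2h^2]$, and set
$$
\mu=\big(h^2/t-\|x\|^2\big)^{-1/2}\in\mathcal M,\qquad v^*=\mu(x+s/t).
$$
By (13), $x^\top v^*=-1/\mu$, and so
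$$
\big(I+v^*(v^*)^\top\big)x=-s/t.\tag{14}
$$
The zeroth coordinate of $v^*$ is $\mu$, its coordinates $1,\dots,J-1$ vanish, and $\|v^*\|$ has exact order $1/(\zeta h)$.

Define $\bar v=v^*$ if $J=1$, and $\bar v=v^*+\zeta^{-1}\|v^*\|e_1^b$ otherwise. In both cases,
$$
\frac{\bar v}{\|\bar v\|}=e_1^b+o(1),\qquad\frac1{\omega_b}\le\|\bar v\|=O\Big(\frac{R_b^d}{\zeta^2\omega_b}\Big).\tag{15}
$$
Take $\delta=0$ throughout block $b$. If this block starts with $H=I+\bar v\bar v^\top$, its steps set coordinates $1,\dots,\ell$ of the vector to zero in turn. The vector equals $v^*$ before step $J$ and $\mu e_0^b$ at the end. With (14), this gives items 3 and 4. It remains to reach $\bar v$.

*Step 2: growth in blocks $a+3,\dots,b-2$.* Suppose for now that block $a+3$ starts with $H=I+vv^\top$, where $v=\lambda e_0^{a+2}$ and $\lambda\in[\mu_a/2,2\mu_a]$. We reset coordinates of $v$ by Lemma 3.1(4).

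Let $A_{a+3},\dots,A_{b-2}$ be the geometric progression from $\zeta$ to $\|\bar v\|/\zeta$. By (10), (15) and $\Lambda<r^{d/2}$,
$$
1\le A_{b-2}/A_{a+3}=O\big(L_b^{2d+4}\Lambda^{L_b}\big)\le r^{d(L_b-5)/2}.
$$
The progression has $b-a-5\ge L_b-5$ ratios, so its common ratio lies in $[1,r^{d/2}]$.

At step $j\le d$ of block $c$, set $v_j=A_cr^{j/2}$. At step $\ell$, proceed as follows.

- If $c\le b-3$, choose $v_\ell$ so that $v^\top w_c=0$. Then $v_\ell=O(A_c/R_c)$. By (11), $|v_0|\le4\zeta$ in all blocks up to $b-2$.
- If $c=b-2$, choose $v_\ell$ so that $v^\top e_0^{b-1}=\bar v^\top e_0^{b-1}$. The right side has absolute value at most $2\zeta+\omega_b\|\bar v\|$. By (11), (15) and $\omega_b\le\omega_{b-1}$, the required value of $v^\top w_{b-2}$ is $O(\|\bar v\|)$. Hence $v_\ell=o(A_{b-2})$.

By (2), the ratio $\|\delta\|/\|s\|$ at step $\ell$ is $O(1/R_c)$ in the first case and $o(1)$ in the second.

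Now consider the steps $j\le d$. In block $a+3$ the ratio is at most $|v_j|=O(\zeta)$. In a later block, (12) shows that the coordinates not yet reset satisfy
$$
v_i=(1+o(1))A_{c-1}r^{i/2}\ge(1-o(1))A_cr^{(i-d)/2},\qquad j<i\le d .
$$
Therefore, after step $j$,
$$
\|v\|^2\ge(1-o(1))A_c^2\sum_{i=j-d+1}^jr^i=(1-o(1))\,v_j^2/\theta^2 .
$$
By (2), $\|\delta\|\le(\theta+o(1))\|s\|$.

*Step 3: block $b-1$.* At step $j$, set $v_j=\bar v^\top e_j^{b-1}$. The zeroth coordinate is already correct, so the block ends with $v=\bar v$. After the first step, $|v_1|\le\zeta A_{b-2}$ while $v_2\ge(1-o(1))A_{b-2}$. After each later step, (12) and (15) give $|v_j|=o(|v_1|)$. Thus $\|\delta\|=o(\|s\|)$ throughout this block.

At the end of each block in Steps 2 and 3, either $|v_0|=o(1)$ or $|v_0|=o(\|v\|)$. The estimate in (2), applied with $s=e_0^c$, proves item 5.

The sum of $\|\delta\|$ over block $c$ is $O(D_c/R_c)$ for $c\le b-3$, and $o(D_c)$ for $c=b-2,b-1$. Since $D_c$ decreases, (10) yields
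$$
\sum_{c'=c}^{b}\sum_{j=1}^{\ell}\|\delta_{c',j}\|=o(D_c),\qquad a+3\le c\le b.\tag{16}
$$

*Step 4: blocks $a+1$ and $a+2$.* Let $G(\lambda)$ be minus the sum of all vectors $\delta$ chosen so far. It depends continuously on $\lambda$, and $\|G(\lambda)\|=o(D_{a+3})$ uniformly. Put $\delta_{a+1,\ell}=G(\lambda)$, and put $\delta=0$ at all other steps of these two blocks. The sum of all vectors $\delta$ is now zero, so (16) gives items 1 and 2.

The matrices in these two blocks have norm $O(1)$. By (1), block $c$ preserves $(e_0^c)^\top He_0^c$. Passing from $e_0^c$ to $e_0^{c+1}$ changes this number by $O(\zeta^3)$. By Lemma 3.1(3), block $a+2$ therefore ends with
$$
H=I+\tilde\lambda^2e_0^{a+2}(e_0^{a+2})^\top,\qquad\tilde\lambda^2=\mu_a^2+O(\zeta^3),\quad\tilde\lambda>0 .
$$
The continuous map $\lambda\mapsto\tilde\lambda$ sends $[\mu_a/2,2\mu_a]$ into itself, so it has a fixed point. For this $\lambda$, the supposition of Step 2 holds. ∎

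### 5.3. The Objective Functions

We use two standard cutoff constructions. Fix $\theta_1\in(\theta,\eta)$ and a smooth function $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$.

The *plateau* with centre $z$, radius $\rho$, height $V$ and slope $\pi$ is
$$
x\mapsto\psi(\|x-z\|/\rho)\,\big(V+\pi^\top(x-z)\big).
$$
It is affine within distance $\rho/2$ of $z$, and its Hessian is $O(|V|/\rho^2+\|\pi\|/\rho)$.

**Lemma 5.3.** *There is $Q\ge3$ with the following property. If $z\ne0$ and $\|\pi\|\le\theta_1\|z\|$, there is a smooth function $\phi$ supported in $\{\|z\|/Q<\|x\|<Q\|z\|\}$ such that*
$$
\nabla\phi(z)=\pi,\qquad|\phi(x)|\le\tfrac12\|x\|^2,\qquad\max_x\|\nabla^2\phi(x)\|<\eta .
$$

**Proof.** A multiple of a reflection or of the identity gives a symmetric matrix $Y$ with $Yz=\pi$ and $\|Y\|\le\theta_1$. Take
$$
\phi(x)=\tfrac12x^\top Yx\;\psi\Big(\frac{\ln(\|x\|/\|z\|)}{\ln Q}\Big).
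$$
The last factor has gradient $O(1/(\|x\|\ln Q))$ and Hessian $O(1/(\|x\|^2\ln Q))$. Hence $\|\nabla^2\phi\|\le\theta_1+O(1/\ln Q)$, and a large $Q$ works. ∎

We call a translate of this function a *shell*. We can now prove the main theorem.

**Theorem 5.4** (Lower bound). *Assume (8) and (9). There are $p_0$ and $\varepsilon_0>0$, depending only on $\eta,\beta,\nu,d,r,\Gamma$, such that the following holds. For all $n\ge d+2$, $m\ge1$, $p\ge p_0$ and $T\in\mathbb N$, there is a $C^\infty$ instance of (SOP) satisfying Assumption 2.2 such that:*

1. *Every point is regular. The origin is the only stationary point and the only weakly minimal solution. All component Hessians equal $I$ near the origin.*
2. *For $0\le k\le T$, the set $P_{x_k}$ in Algorithm 1 is a singleton, and*
$$
\|x_k\|\ge\tfrac9{10}\exp(-k\Gamma^{-p})\|x_0\|,\qquad
\min\{\chi_k,\|u_k\|\}\ge\min\big\{\varepsilon_0,\tfrac14\exp(-k\Gamma^{-p})\big\}.
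$$

**Proof.** We use functions of the form $\varphi_i\mathbf 1$ with $\varphi_i$ scalar. If $\varphi_i$ is the only smallest function at $x_k$, then $u_k=-H_k^i\nabla\varphi_i(x_k)$, and only $\varphi_i$ enters the line search. It suffices to take $n=d+2$. Further variables $x'$ are handled by adding $\frac12\|x'\|^2$ to every function and starting at $x'=0$.

Put $P=\lfloor(p-1)/\ell\rfloor$. We choose $b_0$ large, then a number $W$ large, and then a number $\varrho>0$ small. None of them depends on $p$ or $T$. Take $p_0$ so large that $P\ge b_0$ and $\Lambda^{2P}\ge\Gamma^p$ for $p\ge p_0$.

*Step 1: assigning the steps.* Introduce one *spiral function* for each pair $(b,J)$ with $b_0\le b<b_0+P$ and $J\in[\ell]$. For this function, apply Lemma 5.2 from block $0$ to block $b$, starting with $\mu_0=\zeta$. Apply it again from $b$ to $b+P$, from $b+P$ to $b+2P$, and so on, always with the same $J$. We call this function the *owner* of the steps $(b,J),(b+P,J),\dots$. Each step of each block from $b_0$ onwards has exactly one owner.

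The algorithm will join the path at $X:=X_{b_0}$ after $M=(b_0-1)\ell+2$ start-up iterations. Number the points of blocks $b_0,b_0+1,\dots$ consecutively as $x_M=X,x_{M+1},\dots$. Number their steps $s_k$ and the vectors $\pi_k^i$ of each spiral function in the same way. We may assume $T\ge M$.

*Step 2: the start-up points.* For each spiral function, consider these $M$ updates, starting from $H=I$:

- the pair $(e_0^0,e_0^0/(1+\zeta^2))$, which puts $H$ at rest after block $0$;
- its pairs for blocks $1,\dots,b_0-1$;
- the pair $(X,H^{-1}X)$, which leaves $H$ unchanged.

They produce the matrix required at $X$. Their steps are the same for all spiral functions. By Lemma 5.2(1) and (5), each satisfies $\|y-s\|\le(\theta+o(1))\|s\|$.

By Lemma 3.1(1), we may rescale these pairs to $(s_k,y_k^i)$, $0\le k<M$, with
$$
\|s_k\|=\varrho W^{M-1-k},\qquad X^\top s_k\le0 .
$$
For $k<M$, define
$$
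z_k=-\sum_{j=k}^{M-1}s_j,\qquad x_k=X+z_k,\qquad\pi_k^i=\pi_M^i-\sum_{j=k}^{M-1}(y_j^i-s_j).
$$
The last step is parallel to $X$. For large $b_0$ and $W$, it follows that
$$
z_k=-s_k+O(\|s_k\|/W),\qquad\|\pi_k^i-\pi_M^i\|\le\theta_1\|z_k\|,\qquad X^\top z_k\ge\varrho/2.\tag{17}
$$
Let $U$ be the ball with centre $X$ and radius $\varrho_1=Q\|z_0\|$. The length $\|s_M\|$ does not depend on $p$ or $T$. Take $\varrho$ so small that $\varrho_1<\|s_M\|/Q$.

*Step 3: the spiral functions.* We construct $\varphi_i=\frac12\|x\|^2+\phi_i$ with $\nabla\phi_i(x_k)=\pi_k^i$ for $k\le T+1$. By Lemma 5.2(1), there is $\xi=o(1)$ with $\xi\ge\zeta$ and $\|\pi^i_{b,1}\|\le\xi D_b$ for all $i,b$.

Consider each block $b\ge b_0$ containing one of $x_M,\dots,x_{T+1}$. If $\pi^i_{b,j}=0$ for all $j\in[\ell]$, it contributes nothing to $\phi_i$. Otherwise it contributes:

- a plateau with centre $X_b$, radius $D_b/30$, height $\xi D_b^2$ and slope $\pi^i_{b,1}$;
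- for $2\le j\le\ell$, a shell centred at $X_b$ with gradient $\pi^i_{b,j}-\pi^i_{b,1}$ at $x_{b,j}$.

Lemma 5.3 applies because the step lengths in a block grow by the factor $R_b$, so that
$$
\|\pi^i_{b,j}-\pi^i_{b,1}\|\le(\theta+o(1))\sum_{j'<j}\|s_{b,j'}\|\le\theta_1\|x_{b,j}-X_b\| .
$$
These shells have disjoint supports, since $R_b>Q^2$. They lie within distance $O(D_b/R_b)$ of $X_b$, where the plateau is affine and at least $\xi D_b^2/2$. Their absolute values are $O(\zeta^4D_b^2)$, and the plateau has Hessian $O(\xi)$. The contribution of the block is therefore nonnegative and has Hessian norm below $\eta$. By Lemma 5.1, the contributions of different blocks have disjoint supports.

Finally, for each $k<M$, add a shell centred at $X$ with gradient $\pi_k^i-\pi_M^i$ at $x_k$. This is possible by (17). For large $W$, these shells have disjoint supports in $U$, where the previously constructed part of $\phi_i$ is affine. Thus all prescribed gradients are attained, and
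$$
\max\|\nabla^2\phi_i\|<\eta,\qquad\phi_i\ge0\text{ outside }U,\qquad\phi_i(x)\ge-\tfrac12\|x-X\|^2\text{ in }U.\tag{18}
$$

Let $i_k$ be the owner of $s_k$ for $k\ge M$. By Lemma 5.2(2), neither the block of $s_k$ nor the next block contributes to $\phi_{i_k}$. Hence
$$
\phi_{i_k}\text{ vanishes near }x_k\text{ and near }x_{k+1}.\tag{19}
$$

*Step 4: the start-up function.* One more function $\varphi_0$ will produce $s_0,\dots,s_{M-1}$, and we put $i_k=0$ for $k<M$. In this step, constants in $O(\cdot)$ may also depend on $M$.

Let $s_k'=s_k$ for $k<M$ and $s_M'=0$. Starting from $H_0=I$, define
$$
g_k=-H_k^{-1}s_k',\qquad H_{k+1}=H_k+s_kc_k^\top+c_ks_k^\top,
$$
where $c_k$ solves
$$
(g_k^\top c_k)s_k+(g_k^\top s_k)c_k=-s_{k+1}' .
$$
If $H_k=I+O(1/W)$, the matrix of this linear system is $\|s_k\|^2I+s_ks_k^\top$ up to sign and a relative error $O(1/W)$. The system is then uniquely solvable, with $\|s_k\|\|c_k\|=O(1/W)$. By induction, for large $W$,
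$$
H_k=I+O(1/W)\quad(k\le M),\qquad g_k=z_k+O(\|z_k\|/W)\quad(k<M),\qquad g_M=0 .
$$
Moreover, $H_{k+1}g_k=-s_k-s_{k+1}'$, so $H_{k+1}(g_{k+1}-g_k)=s_k$. By Lemma 3.1(2), the $H_k$ are the inverse BFGS matrices for the gradients $g_k$.

Let $\varphi_0$ be $\frac12\|X\|^2+\frac12\|x-X\|^2$ plus, for each $k<M$, a plateau with centre $x_k$, radius $\|z_k\|/2$, height $W^{-1/2}\|z_k\|^2$ and slope $g_k-z_k$. These plateaus have disjoint supports in $U\setminus\{X\}$, and their Hessians are $O(W^{-1/2})$. Thus $\nabla\varphi_0(x_k)=g_k$ for $k\le M$, and $\max\|\nabla^2\varphi_0-I\|<\eta$ for large $W$. Since $g_k^\top s_k=-(1+O(1/W))\|s_k\|^2$ and $\beta\le\frac12$, we also have
$$
\varphi_0(x_{k+1})-\varphi_0(x_k)=-\big(\tfrac12+W^{-1/2}+O(1/W)\big)\|s_k\|^2<\beta g_k^\top s_k,\qquad k<M.\tag{20}
$$

*Step 5: selection and line search.* For $k<M$ and every spiral function, (17) and (18) give
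$$
\varphi_i(x_k)\ge\tfrac12\|X\|^2+\varrho/2>\tfrac12\|X\|^2+\|z_k\|^2\ge\varphi_0(x_k).
$$
The strict inequality holds for small $\varrho$, since $\|z_k\|\le2\varrho W^M$. So $\varphi_0$ is selected, its direction is $s_k$, and (20) accepts the unit step.

For $M\le k\le T$, every function has value at least $\frac12\|x_k\|^2$ at $x_k$. For $\varphi_0$ this follows from $\|x_k\|\le\|X\|$. By (19), the owner attains this value and has gradient $x_k$. By Lemma 5.2(3), its direction is $s_k/t$ for a power $t$ of $\nu$. By (13),
$$
\varphi_{i_k}(x_k+\lambda s_k)-\varphi_{i_k}(x_k)-\beta\lambda x_k^\top s_k
=\big(\tfrac12\lambda^2-(1-\beta)\lambda\big)\|s_k\|^2+\phi_{i_k}(x_k+\lambda s_k).\tag{21}
$$
At $\lambda=1$, this is nonpositive by (8) and (19).

At $\lambda=1/\nu$, the first term on the right is $(\frac12-\nu(1-\beta))\|s_k/\nu\|^2>0$. If the trial point is outside $U$, the second term is nonnegative. If it is in $U$, then $k>M$ and $\|x_k-X\|\ge\|s_M\|$, by orthogonality within block $b_0$ and by Lemma 5.1. In that case $\|s_k/\nu\|\ge\|s_M\|-\varrho_1$, while the second term is at least $-\varrho_1^2/2$. For small $\varrho$, (21) is therefore positive at $\lambda=1/\nu$ in both cases.

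It remains to remove ties. For each $k\le T+1$, add to $\varphi_i$ a plateau at $x_k$ with slope zero and height
$$
-\tau(2k+1)\ \text{ if }i=i_k,\qquad-2\tau k\ \text{ otherwise}.
$$
Use disjoint supports that avoid the origin. No prescribed gradient changes. The function $\varphi_{i_k}$ becomes the only smallest function at $x_k$, and the left side of (21) at $\lambda=1$ decreases. Only finitely many strict inequalities are involved, so for small $\tau>0$ they all persist, including the Hessian bounds.

By convexity, the step lengths accepted by the Armijo rule form an interval starting at zero. For $k\ge M$ this interval contains $t$ but not $t/\nu$, so $t_k=t$. Induction on $k$ now shows that Algorithm 1 generates exactly the prescribed points and matrices.

*Step 6: the assertions.* We have used $\ell P+1\le p$ functions. Let any remaining ones equal $\varphi_0+1$. For large $b_0$ and small $\varrho$, all gradients at $x_0$ have norm at most one, so Assumption 2.2 holds.

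Each $F(x)$ lies on the line $\mathbb R\mathbf 1$, so every point is regular. The spiral functions equal $\frac12\|x\|^2$ near the origin, which is their only critical point. The only critical point of $\varphi_0$ is $X$, where $\varphi_0$ is not smallest. Hence no point other than the origin is stationary. A minimizer of $\min_i\varphi_i$ exists and is stationary, and these minimizers are exactly the weakly minimal solutions. This proves item 1.

For $k<M$, we have $\|x_k\|\ge\frac12$ and $\min\{\chi_k,\|u_k\|\}\ge\varrho/2=:\varepsilon_0$. For $x_k$ in block $b$, Lemma 5.2(3) and $\cos\omega\ge\exp(-\omega^2)$ give
$$
\|u_k\|\ge\chi_k=\|x_k\|\ge\|X_{b+1}\|\ge\tfrac12\exp\Big(-\sum_{c=b_0}^b\omega_c^2\Big)\ge\tfrac12\exp\big(-\zeta^3-k\Lambda^{-2P}\big).
$$
Since $\Lambda^{2P}\ge\Gamma^p$ and $\|x_0\|\le\frac12+\varrho_1$, item 2 follows. ∎

**Remark 2.** Wolfe line searches are proposed in [6] as a possible improvement. By (13) and (19), every step with $M\le k\le T$ is an exact line minimizer of the selected function. For $k<M$, we have $|g_{k+1}^\top s_k|=O(1/W)|g_k^\top s_k|$. Taking $W$ large therefore makes all these steps satisfy the strong Wolfe curvature condition with any prescribed constant. Adding that condition does not exclude the slow run.

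## 6. Consequences and Examples

**Corollary 6.1** (The sharp base). *Fix $\eta\in(0,1)$ and assume (8). For every $1<\Gamma<\gamma$, there are $n_0,p_0$ and $\varepsilon_0>0$ such that*
$$
N(n,m,p,\varepsilon)\ge\Gamma^p\ln\frac1{4\varepsilon}\qquad\text{for all }n\ge n_0,\ m\ge1,\ p\ge p_0,\ 0<\varepsilon<\varepsilon_0 .
$$
*Consequently, for every fixed $m$,*
$$
\lim_{\varepsilon\downarrow0}\ \liminf_{p\to\infty}\ \sup_nN(n,m,p,\varepsilon)^{1/p}
=\lim_{\varepsilon\downarrow0}\ \limsup_{p\to\infty}\ \sup_nN(n,m,p,\varepsilon)^{1/p}
=\frac{(\kappa+1)^2}{4\kappa}.
$$

**Proof.** Choose $r\in(\Gamma,\gamma)$. Then $\sum_{j\ge0}r^{-j}=(1-1/r)^{-1}>\eta^{-2}$, so (9) holds for large $d$. Apply Theorem 5.4 with $T\ge\Gamma^p\ln(1/(4\varepsilon))$. The limits follow from this bound and Theorem 4.2. ∎

**Example 6.2** (Four variables). For $d=2$, the first condition in (9) reads $r<\gamma-1$. Suppose (8) holds and $\kappa>3+2\sqrt2$. Then Theorem 5.4 applies in $\mathbb R^4$ with every $1<\Gamma<(\gamma-1)^{2/3}$. For $\kappa=15$ we may take $\Gamma=2$. For all large $p$, Algorithm 1 can then need more than $2^{p-1}$ iterations to halve its distance to the solution.

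**Remark 3.** In six of the seven test problems of [6], the functions $f^i$ differ only by affine terms. They have identical gradient differences, so common initial matrices give identical matrices throughout. Such tests cannot display the mechanism of Theorem 5.4, which needs the matrices of different functions to be at different stages of their cycles.

## 7. Conclusion

We have studied the quasi-Newton method of [6] for the cone $\mathbb R^m_+$, with identity initial matrices and under Assumption 2.2. The results are the following.

1. The method reaches $\chi_k\le\varepsilon$ in $O(mp\,\gamma^p\varepsilon^{-2})$ iterations, where $\gamma=(\kappa+1)^2/(4\kappa)$ (Theorem 4.2).
2. Under the line-search condition (8), no smaller base is possible. The slow instances have only regular points and a unique stationary point, and their initial matrices are the exact Hessians at the solution (Theorem 5.4 and Corollary 6.1).
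3. Updating only the selected matrices gives a bound polynomial in $m$, $p$ and $1/\varepsilon$ (Proposition 4.3).

These are bounds on finite stretches of a run. The slow instance depends on the horizon $T$, so they do not rule out eventual superlinear convergence on a fixed instance. We claim sharpness only for the base $\gamma$, and not for the powers of $\varepsilon$.

Two questions remain open. Our dimension is independent of $p$ but grows as $\Gamma$ approaches $\gamma$, and we do not know the exact base in a fixed dimension. Also, the third derivatives in our construction are not bounded uniformly in $p$, and the worst case under such a bound is not determined here.
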